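\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\Are}{\mathbb{A}^{\mathrm{re}}}

\title{Polynomial noise amplification is unavoidable in efficient
joint diagonalization under the spectral norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the task of nearly diagonalizing several symmetric $n\times n$ matrices in one basis, given that they lie within $\epsilon$ of a commuting family in spectral norm. This is the common step in many methods for source separation and tensor decomposition. When $\epsilon=0$ it reduces to an eigenvalue problem. When $\epsilon>0$ and no eigenvalue gap is assumed, the known guarantees multiply the noise by a power of $n$, and it has been open whether this loss can be avoided. We prove that it cannot, unless $\mathrm{P}=\mathrm{NP}$. For some $c>0$, the distance to the nearest commuting family is NP-hard to approximate within $n^{c}$, already for nine real symmetric or six Hermitian matrices. If the shortest vector problem is hard at all polynomial factors, the exponent can be any number below $1/5$ in the real case and below $1/3$ in the Hermitian case. We deduce polynomial-factor hardness for rank-$n$ approximation of $n\times n\times10$ tensors that are close to having orthonormal factors in two modes, and for agnostic learning of the Gaussian source separation model. The proof shows that a commuting approximation of a suitable family encodes a small solution of a system of integer equations.
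\end{abstract}

\section{Introduction}

Many latent variable methods observe one hidden basis through several matrices. The matrices are group covariances in common principal component analysis \citep{flury}, cumulant slices in independent component analysis \citep{jade}, and lagged or local covariances in second order source separation \citep{sobi,pham}. In tensor methods they are slices of a moment tensor \citep{lra,kcl}. Each population matrix is diagonal in the hidden basis and has its own eigenvalues, so the basis is estimated by diagonalizing all the matrices together.

For exactly commuting matrices, it suffices to diagonalize a generic linear combination. Estimated matrices do not commute, because of sampling error and model misspecification. The usefulness of a method then depends on how much it amplifies this error. The spectral norm is the usual scale for the question, since it is the norm in which sample covariances and moment tensors are commonly controlled.

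Robust analyses of simultaneous diagonalization typically assume separated eigenvalues and inverse polynomial noise \citep{gvx,bcmv}. He and Kressner \citep{hk} obtained a guarantee without any separation. Their algorithm amplifies the Frobenius error of $M$ matrices by $O(Mn^{3.5})$, and hence amplifies the spectral error by $O(n^4)$ for fixed $M$. Far better behavior is known in special cases. For a single matrix there is no loss. For tensors with orthonormal factors in \emph{all} modes, the power method amplifies small spectral errors by an absolute constant \citep{aghkt}.

Operator theory also supplies dimension-free statements. Two Hermitian contractions with a small commutator are close to a commuting pair \citep{lin,ks}, and sharp estimates for pairs are known in the normalized Frobenius norm as well \citep{bk}. Larger families can have topological obstructions in spectral norm \citep{voiculescu,el}. The classical ones are integer indices that are easy to compute \citep{hl}.

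These results leave a basic question open. Is there a polynomial-time algorithm for joint diagonalization whose spectral error is within a constant, or at least a subpolynomial, factor of the noise? The general hardness of tensor problems \citep{hillar} does not answer it, because here the noiseless problem is easy. We know of no earlier result that excludes even a large constant factor.

In this article we answer the question in the negative. Unless $\mathrm{P}=\mathrm{NP}$, every polynomial-time algorithm amplifies spectral noise by a fixed power of $n$ on some families of nine matrices. The conclusion persists if the algorithm may return a non-orthogonal diagonalizer of any condition number, or any tensor of rank $n$.

Our hard families are direct sums of one noncommuting block and many commuting blocks. The noncommuting block has a nonzero index. The commuting blocks can absorb this index, but each can absorb only a bounded amount, and deciding whether they suffice is an integer programming problem. Several ingredients come from earlier work. The noncommuting block and the determinant argument go back to Voiculescu \citep{voiculescu} and Exel and Loring \citep{el}. Commuting approximations are built with Berg's gradual exchange \citep{berg}. The real case uses a variant of Loring's Bott matrix \citep{loring} and an offset modulation basis of Wilson type \citep{saltzberg,djj}. Hard problems have been encoded as questions about chains in a complex in \citep{cf,dh}. The polynomial gap for integer equations uses the power sum method from OpenAI's hardness proof for the closest vector problem \citep{cvp}, and we prove the variant we need in full. Our contribution is the reduction from integer equations to joint diagonalization.

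Section 2 defines the three estimation problems. Section 3 introduces the integer systems and the matrix families built from them. Section 4 states the hardness results, and Section 5 discusses their scope. The proofs are collected in the Appendix.

\section{Problems and algorithms}

We write $\|\cdot\|$ for the spectral norm. For a family $\bA=(A_1,\ldots,A_M)$ of $n\times n$ matrices, we put $\|\bA\|=\max_m\|A_m\|$ and denote the entrywise conjugate by $\bar\bA$. Sums and direct sums of families are taken matrix by matrix. We set $\re V=(V+V^*)/2$ and $\im V=(V-V^*)/2\ii$. The letter $C$ denotes absolute constants that may change from line to line. Inputs to algorithms have rational real and imaginary parts.

\subsection{Joint diagonalization}

For a Hermitian family we define
\[
\dist(\bA)=\min\{\|\bA-\bB\|:\ B_1,\ldots,B_M\text{ are Hermitian and commute}\}.
\]
For a real symmetric family, $\dist_{\mathbb R}(\bA)\ge\dist(\bA)$ is the same minimum over real $\bB$. Let $\off(\cdot)$ set the diagonal of a matrix to zero. Since $\|\off(Z)\|\le2\|Z\|$, we have
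\[
\dist(\bA)\le\min_{U^*U=I}\ \max_m\|\off(U^*A_mU)\|\le2\dist(\bA),
\]
and likewise over the reals. An algorithm that returns a basis with off-diagonal error at most $\alpha\dist(\bA)$ therefore approximates $\dist(\bA)$ within the factor $\alpha$. Lower bounds for approximating this number thus apply to every diagonalization algorithm.

\subsection{Tensor approximation of rank $n$}

We identify an $n\times n\times(M+1)$ tensor with its family of slices $\bT=(T_0,\ldots,T_M)$. The norm $\|\bT\|$ is within a factor $\sqrt{M+1}$ of the tensor spectral norm. The tensor has rank at most $n$ exactly when $T_m=FD_mF'$ for two $n\times n$ matrices $F,F'$ and diagonal matrices $D_m$. If $T_0$ is invertible, Jennrich's algorithm finds such a decomposition by diagonalizing the commuting matrices $T_mT_0^{-1}$ \citep{lra}.

\subsection{Source separation from covariance matrices}

In the Gaussian source separation model, observations in regime $m$ have law $N(0,FD_mF^T)$. The mixing matrix $F\in\mathbb R^{n\times n}$ is shared, while the diagonal matrices $D_m\succeq0$ vary \citep{pham}. Common principal components are the case of orthogonal $F$. An agnostic learner receives samples from arbitrary laws $N(0,\Sigma_m)$, $m=0,\ldots,M$, and must return parameters of the model. Its error is $\max_m\|\Sigma_m-FD_mF^T\|$, and $\mathrm{opt}$ denotes the infimum of this quantity.

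\section{Integer systems and matrix models}

\subsection{Integer systems with capacities}

A \emph{system} consists of $H\in\mathbb Z^{s\times v}$, $t\in\mathbb Z^s$ and positive integer capacities $b_1,\ldots,b_v$. Capacities are written in unary, and $N$ denotes the length of the description. The system is \emph{feasible} if $Hx=t$ for some $x\in\mathbb Z^v$ with all $|x_i|\le b_i$. It is \emph{$\gamma$-infeasible} if no $x\in\mathbb Z^v$ with all $|x_i|\le\gamma b_i$ satisfies $Hx\in\{t,2t\}$. The multiple $2t$ is needed only for real matrices. We call a system \emph{standard} if $H$ has entries in $\{0,1\}$ and $t=(1,0,\ldots,0)^T$.

\begin{lem}\label{lem:standard}
Every system can be converted in polynomial time into a standard system. The conversion preserves feasibility, and it preserves $\gamma$-infeasibility for every $\gamma$.
\end{lem}

The next two lemmas provide hard systems. The first follows the method of \citep{cvp}, and the second uses the coset argument of \citep{gmss}.

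\begin{lem}\label{lem:sat}
Given a 3-CNF formula and an integer $\gamma\ge1$ in unary, one can construct in polynomial time a system that is feasible if the formula is satisfiable and $\gamma$-infeasible otherwise.
\end{lem}

\begin{lem}\label{lem:svp}
Given a basis of a full rank lattice in $\mathbb Z^k$ and a rational $\rho\ge1$, one can construct $k$ systems in polynomial time with the following properties. If the shortest nonzero lattice vector has Euclidean length at most $\rho$, then one of the systems is feasible. If its length exceeds $2\sqrt k\,\gamma\rho$, then all of them are $\gamma$-infeasible.
\end{lem}

\subsection{The Hermitian family}

Fix a standard system and an integer $R\ge3$. We construct four real diagonal matrices $X=(X_1,\ldots,X_4)$ and a permutation matrix $V$, and we set
\[
\bA=(X_1,X_2,X_3,X_4,\re V,\im V).
\]
The diagonal entries of $X$ give each basis vector a \emph{position} $(z,w)\in\mathbb R^2\times\mathbb R^2$.

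We first attach a surface to each variable. In the $z$-plane, consider the positively oriented regions
\[
Q_j=[j-1,j]\times[0,1],\qquad Q_0=[0,s]\times[-1,0],\qquad
\Omega_i=Q_0\cup\bigcup_{j:\,H_{ji}=1}Q_j,
\]
where $1\le j\le s$ and $1\le i\le v$. In the $w$-plane, let $\Gamma_i$ be the path from $(0,0)$ to $(i,0)$ and then to $w_i=(i,1)$. Regard these sets as chains of unit cells, and define
\[
\mathcal S_i=\Omega_i\times\{w_i\}+\partial\Omega_i\times\Gamma_i-Q_0\times\{0\}.
\]
This is a sum of $O(sv)$ distinct oriented unit squares in $\mathbb R^4$. It differs from $(\Omega_i-Q_0)\times\{0\}$ by the boundary $\partial(\Omega_i\times\Gamma_i)$, so
\begin{equation}\label{eq:boundary}
\partial\mathcal S_i=\sum_{j=1}^sH_{ji}\,\partial Q_j\times\{0\}.
\end{equation}

Next we turn closed walks into matrices. An \emph{arc} is a directed edge of the grid $R^{-1}\mathbb Z^4$. Let $\mathcal E$ be a finite multiset of arcs. A \emph{routing} is a permutation $\sigma$ of $\mathcal E$ such that $\sigma e$ starts where $e$ ends. Take basis vectors $(e,k)$ with $e\in\mathcal E$ and $0\le k<R$, place $(e,k)$ at the starting point of $e$, and put
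\begin{equation}\label{eq:routing}
V_\sigma(e,k)=(e,k+1)\quad(k<R-1),\qquad V_\sigma(e,R-1)=(\sigma e,0).
\end{equation}

The pair $(X,V)$ is the direct sum of the following blocks.
\begin{enumerate}
\item One \emph{loop block}. It is given by (\ref{eq:routing}) for the $4R$ arcs that go once counterclockwise around $\partial Q_1\times\{0\}$.
\item The \emph{reservoir blocks}. Divide each square of each $\mathcal S_i$ into $R^2$ small squares, and take $b_i$ blocks for each small square. Such a block has $4R$ basis vectors, all placed at the center of the small square, and $V$ permutes them cyclically.
\end{enumerate}
The dimension is at most $CN^3R^3$. On a reservoir block the matrices $X_m$ are scalar, so all six matrices commute there.

\begin{prop}\label{prop:yes}
If the system is feasible, then $\dist(\bA)\le\pi/R$.
\end{prop}

The converse is the main step. We state it for direct sums, which the real case requires.

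\begin{prop}\label{prop:no}
There is an absolute constant $\epsilon_0\in(0,1)$ with the following property. If $\dist(\bA^{\oplus a}\oplus\bar\bA^{\oplus a'})\le\epsilon_0$ for integers $a,a'\ge0$, not both zero, then some $x\in\mathbb Z^v$ satisfies
\[
Hx=(a-a')t,\qquad |x_i|\le(a+a')R^3b_i\quad\text{for all }i.
\]
\end{prop}

We note two features of this statement. First, $\epsilon_0$ does not depend on the system or on $R$. Second, the commuting approximation may mix the blocks arbitrarily. The integers $x_i$ are extracted from it as winding numbers.

\subsection{The real symmetric family}

The real form of a Hermitian matrix $Z$ is its matrix as a real linear map for the inner product $\re\langle\cdot,\cdot\rangle$. It is real symmetric, and one fixed unitary matrix conjugates it to $Z\oplus\bar Z$. Taking the real form of $\bA$ alone would lead to $a=a'$ in Proposition \ref{prop:no}, which gives no information. We add three matrices that break this symmetry.

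Let $\ell=2R^2$ and $\theta_k=2\pi k/\ell$ for $k\in\mathbb Z_\ell$. Let $S$ be the cyclic shift $Se_k=e_{k+1}$, and let $F_\pm$ be diagonal with entries $\max(0,\pm\sin\theta_k)$. Define the Hermitian triple $\bW$ by
\[
W_1+\ii W_2=SF_++F_-,\qquad W_3=\operatorname{diag}(\cos\theta_k).
\]
For any Hermitian triple we write
\[
\mathcal D(Y_1,Y_2,Y_3)=\begin{pmatrix}Y_3&Y_1-\ii Y_2\\ Y_1+\ii Y_2&-Y_3\end{pmatrix}.
\]

\begin{lem}\label{lem:W}
(i) There is a real orthonormal basis in which the real forms of $W_1,W_2,W_3$ are within $C/R$ of diagonal matrices.

(ii) The matrices $\mathcal D(\bW)$ and $\mathcal D(\bar\bW)$ have no eigenvalues in $(-1/2,1/2)$. They have $\ell-1$ and $\ell+1$ positive eigenvalues, respectively.
\end{lem}

Let $\Are$ be the real form of the nine matrices
\begin{equation}\label{eq:nine}
A_1\otimes I_\ell,\ \ldots,\ A_6\otimes I_\ell,\qquad I\otimes W_1,\ I\otimes W_2,\ I\otimes W_3.
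\end{equation}
Its dimension is at most $CN^3R^5$.

\section{Hardness results}

All our lower bounds follow from one statement about these two families.

\begin{thm}\label{thm:reduction}
Let $\bA$ and $\Are$ be built from a standard system and an integer $R\ge3$.

(i) If the system is feasible, then $\dist(\bA)\le\pi/R$ and $\dist_{\mathbb R}(\Are)\le C/R$.

(ii) If it is $R^3$-infeasible, then $\dist(\bA)>\epsilon_0$.

(iii) If it is $4R^5$-infeasible, then $\dist(\Are)>\epsilon_0/20$.
\end{thm}

Part (i) produces a real approximation of $\Are$, whereas part (iii) excludes complex approximations too. This is what allows us to treat arbitrary tensors of rank $n$ below.

\subsection{Hardness result for joint diagonalization}

\begin{thm}\label{thm:jd}
(i) There is a constant $c>0$ for which the following problem is NP-hard. Given a family $\bA$ of nine real symmetric $n\times n$ matrices with $\|\bA\|\le1$, and a number $\epsilon\ge n^{-2}$, distinguish
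\[
\dist_{\mathbb R}(\bA)\le\epsilon\qquad\text{from}\qquad\dist(\bA)>n^c\epsilon.
\]
The same holds for six Hermitian matrices, with $\dist$ in both cases.

(ii) Suppose that, for some $0<\eta<1/5$, a polynomial-time algorithm approximates $\dist_{\mathbb R}$ for nine real symmetric matrices within $n^{1/5-\eta}$, or approximates $\dist$ for six Hermitian matrices within $n^{1/3-\eta}$. Then the length of the shortest vector of a lattice can be approximated in polynomial time, within a factor polynomial in the input length.
\end{thm}

Adding zero matrices extends part (i) to every fixed $M\ge9$. Together with the randomized algorithm of \citep{hk}, it shows that the worst-case amplification of efficient methods is of polynomial order, provided $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The constant $c$ is small and we have not optimized it. Part (ii) gives explicit exponents from the hardness of polynomial-factor lattice approximation, the type of assumption on which lattice cryptography rests \citep{regev}.

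\subsection{Hardness result for tensor approximation}

\begin{thm}\label{thm:tensor}
There is a constant $c>0$ such that, given a real $n\times n\times10$ tensor $\bT$ and $\epsilon\ge n^{-2}$, it is NP-hard to distinguish the following cases.

(i) $\|\bT-\sum_{j=1}^nu_j\otimes u_j\otimes y_j\|\le\epsilon$ for an orthonormal basis $u_1,\ldots,u_n$ of $\mathbb R^n$ and some $y_j\in\mathbb R^{10}$.

(ii) $\|\bT-\hat\bT\|>n^c\epsilon$ for every complex tensor $\hat\bT$ of rank at most $n$.

This holds even when the slices are symmetric, $T_0=I$ and $\|\bT\|\le1$.
\end{thm}

In case (i), the factor matrices of the first two modes have condition number one, and so does the slice that Jennrich's algorithm inverts. Perfect conditioning of these matrices is therefore not enough for a dimension-free guarantee.

\subsection{Hardness result for source separation}

\begin{thm}\label{thm:bss}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For some $c>0$, no agnostic learner for ten regimes achieves error at most $n^c\,\mathrm{opt}+\zeta$ with probability $2/3$ using $\mathrm{poly}(n,1/\zeta)$ samples and time. This holds even when $I/2\preceq\Sigma_m\preceq3I/2$ for all $m$.
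\end{thm}

Samples are understood to be given to polynomially many bits. With unlimited computation, fitting the model to the sample covariances gives error $\mathrm{opt}+\zeta$ from $O(n/\zeta^2)$ samples, for $\zeta\le1$. The loss in Theorem \ref{thm:bss} is thus purely computational.

\section{Conclusions and discussions}

We have shown that joint diagonalization, although easy without noise, is NP-hard to approximate in spectral norm within a power of the dimension. The same barrier applies to the rank-$n$ tensor problem solved by Jennrich's algorithm and to agnostic source separation.

\subsection*{Eigenvalue gaps}

A small gap is well known to make individual eigenvectors unstable. Our criterion asks only for some basis with a small residual, and in the feasible case such a basis exists whatever the gaps are. The results show that finding it is nevertheless hard. The reservoir blocks have joint eigenvalues spaced at the noise level, so there is no conflict with guarantees that assume separation.

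\subsection*{Remaining questions}

The exact exponent is not determined. Under the lattice assumption it lies between $1/5$ and $4$ for real matrices. We also do not know the smallest number of matrices for which polynomial hardness holds. Finally, our results concern worst-case perturbations in spectral norm. They make no claim about the Frobenius criterion or about random noise.

\bigskip
\begin{center}\textbf{\large Appendix: Proofs}\end{center}

\section*{Proof of Lemma \ref{lem:standard}}
\begin{proof}
Add a variable $x_0$ of capacity one, take $x_0=1$ as the first equation, and replace $Hx=t$ by $Hx-x_0t=0$. Let $\beta=1+\sum_{i\ge1}b_i$.

Consider one of the homogeneous equations, $\sum_ia_ix_i=0$. Write $a_i=\sum_{l=0}^L2^la_{il}$ with $a_{il}\in\{0,\pm1\}$, and replace the equation by
\[
\sum_ia_{il}x_i+c_l-2c_{l+1}=0\qquad(0\le l\le L).
\]
Here $c_0=c_{L+1}=0$, and $c_1,\ldots,c_L$ are new variables of capacity $\beta$. Summing with weights $2^l$ recovers the original equation. Conversely, an integer solution of the original equation determines integer carries, and $|c_l|\le\beta$ by induction if the solution respects the capacities.

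Finally, for each variable $y$, add variables $y',y''$ of the same capacity and the equations $y+y'=0$ and $y+y''=0$. Replace $-y$ by $y'$ and $-2y$ by $y'+y''$. The resulting system is standard, and solutions within capacity extend to it. Any solution with right side $(q,0,\ldots,0)^T$ restricts to a solution of $Hx=qt$, and the original capacities are unchanged.
\end{proof}

\section*{Proof of Lemma \ref{lem:sat}}
\begin{proof}
Let the formula have variables $1,\ldots,d$, where $d\ge3$. Set $K=\gamma^2$ and $L=4dK^3$, and choose a prime $p$ with $5d^2K^3<p\le10d^2K^3$. A \emph{type} $\tau$ is either $0$ or a pair $(\mathcal C,\beta)$, where $\mathcal C$ is a clause and $\beta$ is an assignment to its variables that satisfies it. We use the convention $0^0=1$.

\emph{The system.} The unknowns are integers $x_{\tau,u,w}$ of capacity one, for $u,w\in\mathbb F_p$, and the coefficients of polynomials $\mu^\tau_j\in\mathbb F_p[U]$ of degree at most $dj$, for $0\le j\le L$. The coefficients are represented by integers of capacity $p$. We impose
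\begin{align}
&\sum_wx_{0,0,w}=1,\qquad x_{0,u,w}=\sum_\beta x_{(\mathcal C,\beta),u,w}
&&\text{for all }\mathcal C,u,w,\tag{A.1}\label{c1}\\
&\mu_j^\tau(u)=\sum_wx_{\tau,u,w}\,w^j\ \text{ in }\mathbb F_p
&&\text{for all }\tau,j,u,\tag{A.2}\label{c2}\\
&(U-i)^j\ \text{ divides }\ \sum_{l=0}^j\binom jl(-\beta_i)^{j-l}\mu_l^{(\mathcal C,\beta)}
&&\text{for all }\mathcal C,\beta,j\text{ and }i\in\mathcal C.\tag{A.3}\label{c3}
\end{align}
The last two lines are homogeneous linear congruences modulo $p$. We reduce their coefficients to $[0,p)$ and turn each into an equation with a new quotient variable. Its capacity is the total capacity of the unknowns listed above.

Let $\mathsf H$ consist of $p$ columns of a Sylvester--Hadamard matrix of order less than $2p$. For each $(\tau,u)$, add variables of capacity one that are required to equal the entries of $\mathsf Hx_{\tau,u,\cdot}$. The whole system has polynomial size, and its only inhomogeneous equation is the first one.

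\emph{Satisfiable formulas.} Let $f\in\mathbb F_p[U]$ have degree less than $d$ and interpolate a satisfying assignment at $1,\ldots,d$. For $\tau=0$, and for the types that agree with the assignment, take $x_{\tau,u,w}=1\{w=f(u)\}$ and $\mu_j^\tau=f^j$. For the other types take zero. The polynomial in (\ref{c3}) is then $(f-\beta_i)^j$ or zero. All equations and capacities are satisfied.

Now suppose there is a solution within $\gamma$ times the capacities, with first right side $1$ or $2$. We show that the formula is satisfiable. Since $\|y\|_2\le\|\mathsf Hy\|_\infty$, each integer vector $x_{\tau,u,\cdot}$ has at most $K$ nonzero entries.

\emph{Step 1: each type has a set of roots.} Fix $\tau$ and omit it from the notation. Let $r\le K$ be the largest number of entries of any $x_{u,\cdot}$ that are nonzero modulo $p$, attained at $u^*$. If $r=0$, then all $\mu_j$ vanish, because $p>dL$, and the type has no roots. Otherwise put
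\[
\Delta=\det(\mu_{k+l})_{0\le k,l<r},\qquad
g(Y)=\det\begin{pmatrix}(\mu_{k+l})_{0\le k<r,\ 0\le l\le r}\\ 1\quad Y\quad\cdots\quad Y^r\end{pmatrix}=\sum_{l=0}^rg_lY^l.
\]
Then $g_r=\Delta$, and each $g_l\in\mathbb F_p[U]$ has degree at most $dK^2$. By (\ref{c2}) and the Vandermonde formula, $\Delta(u^*)\ne0$. At $U=u^*$, the polynomial $g$ vanishes at the $r$ points of the support of $x_{u^*,\cdot}$ modulo $p$. Its discriminant is therefore nonzero, so $g$ has $r$ distinct roots $\alpha_1,\ldots,\alpha_r$ in a fixed algebraic closure $\mathbb K$ of $\mathbb F_p(U)$.

For $j\le L-r$, the polynomial $\sum_lg_l\mu_{j+l}$ is a determinant of order $r+1$. At every $u\in\mathbb F_p$ its rows lie in a space of dimension at most $r$, by (\ref{c2}). Its degree is at most $d(K^2+L)<p$, so it is zero. Solving this recurrence gives $c_1,\ldots,c_r\in\mathbb K$ with
\begin{equation}\tag{A.4}\label{eq:roots}
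\mu_j=\sum_{k=1}^rc_k\alpha_k^j\quad(0\le j\le L),\qquad
\Delta=\prod_kc_k\prod_{k<l}(\alpha_k-\alpha_l)^2.
\end{equation}
In particular, every $c_k$ is nonzero, and
\begin{equation}\tag{A.5}\label{eq:prod}
\prod_kc_kg'(\alpha_k)=\pm\Delta^{r+1}.
\end{equation}

\emph{Step 2: roots determine the values of variables.} For each variable $i$, fix a valuation $v_i$ of $\mathbb K$ that extends the order of vanishing at $U=i$. We claim that $v_i(\alpha_k-\beta_i)>0$ for every root of a type $(\mathcal C,\beta)$ with $i\in\mathcal C$.

Put $y_k=\alpha_k-\beta_i$ and $\nu_j=\sum_kc_ky_k^j$. By (\ref{c3}) and (\ref{eq:roots}), we have $v_i(\nu_j)\ge j$ for $j\le L$. Write
\[
g(Y+\beta_i)/(Y-y_k)=\sum_{l<r}h_lY^l.
\]
By Gauss's lemma, the least valuation of the coefficients is additive over products of polynomials. It is nonnegative for $g(Y+\beta_i)$ and nonpositive for $Y-y_k$. Hence $v_i(h_l)\ge0$ for all $l$. The identity $\sum_lh_l\nu_{j+l}=c_kg'(\alpha_k)y_k^j$ now gives
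\[
v_i\bigl(c_kg'(\alpha_k)y_k^j\bigr)\ge j\qquad(0\le j\le L-K).
\]
The case $j=0$ shows that all factors in (\ref{eq:prod}) have nonnegative valuation. Each therefore has valuation at most $(r+1)\deg\Delta\le2dK^3$. If $v_i(y_k)\le0$, the case $j=L-K$ would give $v_i(c_kg'(\alpha_k))\ge3dK^3$. This contradiction proves the claim.

\emph{Step 3: one root gives an assignment.} By the first equation and $p>2$, type $0$ has a root $\alpha$. For each clause, (\ref{c1}) and (\ref{c2}) give $\mu_j^0=\sum_\beta\mu_j^{(\mathcal C,\beta)}$ for all $j\le L$. These identities involve at most $9K\le L$ distinct roots. By (\ref{eq:roots}) and invertibility of Vandermonde matrices, $\alpha$ is a root of some type $(\mathcal C,\beta)$. Choose such a $\beta$ for every clause. The inequalities $v_i(\alpha)>0$ and $v_i(\alpha-1)>0$ cannot both hold. By Step 2, the chosen assignments therefore agree on shared variables, and the formula is satisfiable.
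\end{proof}

\section*{Proof of Lemma \ref{lem:svp}}
\begin{proof}
Let $f_1,\ldots,f_k$ be the basis of the lattice $\mathcal L$. Let $\mathcal L_i$ be the sublattice obtained by replacing $f_i$ with $3f_i$. The $i$th system has unknowns $z_l\in\mathbb Z^k$ for $0\le l\le\log_2\rho$, with all entries of capacity one. It requires
\[
z:=\sum_l2^lz_l\in f_i+\mathcal L_i.
\]
By Cramer's rule, this is a set of $k$ congruences modulo $\det\mathcal L_i$. Reduce their coefficients and right sides modulo this number. Then add quotient variables whose capacity is one more than the number of scalar unknowns in the $z_l$.

A shortest vector does not lie in $3\mathcal L$, so it or its negative lies in some $f_i+\mathcal L_i$. If its length is at most $\rho$, its signed binary digits make that system feasible. Conversely, consider a solution within $\gamma$ times the capacities, with the right side multiplied by $q\in\{1,2\}$. It gives $z\in qf_i+\mathcal L_i$, which is a nonzero lattice vector, and $\|z\|_2\le2\sqrt k\,\gamma\rho$.
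\end{proof}

\section*{Proof of Proposition \ref{prop:yes}}
\begin{proof}
Let $Hx=t$ with $|x_i|\le b_i$. For each small square of $\mathcal S_i$, select $|x_i|$ of its reservoir blocks. Move the positions in each selected block from the center to the corners, so that it becomes the block (\ref{eq:routing}) of the four boundary arcs. Orient these arcs by $-\operatorname{sign}(x_i)$ times the orientation inherited from $\mathcal S_i$. This changes each $X_m$ by at most $1/(2R)$. The unselected blocks already commute and are left alone.

The selected blocks and the loop block now form a multiset $\mathcal E$ with a routing $\sigma$. By (\ref{eq:boundary}), the sum of its arcs is the chain
\[
\sum_j\bigl(t_j-(Hx)_j\bigr)\,\partial Q_j\times\{0\}=0.
\]
Each arc can therefore be paired with a reversed copy. Let $\sigma'$ be the routing that swaps the two arcs of every pair.

The permutation $\sigma'\sigma^{-1}$ preserves the starting point of each arc. Its matrix is thus $e^{\ii Z}$, where $Z$ is Hermitian, $\|Z\|\le\pi$, and $Z$ is block diagonal with respect to starting points. Let $U$ act as $e^{\ii(1-k/R)Z}$ on the span of the vectors $(e,k)$, $e\in\mathcal E$. Then $U$ commutes with the position matrices, and (\ref{eq:routing}) gives
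\[
UV_\sigma U^*=V_{\sigma'}\,(e^{-\ii Z/R}\otimes I_R).
\]
Hence $\|V_\sigma-U^*V_{\sigma'}U\|\le\pi/R$.

Let $X'$ place each $(e,k)$ at the midpoint of $e$. This moves the positions by another $1/(2R)$, and $X'$ commutes with $V_{\sigma'}$. The family $U^*(X',\re V_{\sigma'},\im V_{\sigma'})U$, together with the unselected blocks, commutes and is within $\pi/R$ of $\bA$.
\end{proof}

\section*{Proof of Proposition \ref{prop:no}}

We need a dimension-free continuity estimate. Let $X$ be a commuting Hermitian quadruple with joint spectral projections $E_y$, $y\in\mathbb R^4$. For a matrix-valued function $f$, put $f(X)=\sum_yf(y)\otimes E_y$. Neighborhoods and Lipschitz constants in $\mathbb R^4$ refer to the maximum norm.

\begin{lem}\label{lem:calc}
Let $X$ and $\hat X$ each be a commuting Hermitian quadruple, with $\|X-\hat X\|\le\epsilon$. Let $f$ be $L$-Lipschitz, with $\|f\|\le1$, on a measurable set containing the $\delta$-neighborhoods of both joint spectra. Then
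\[
\|f(X)-f(\hat X)\|\le2L\delta+4\pi\epsilon/\delta.
\]
\end{lem}
\begin{proof}
Let $\phi(y)=\prod_{m=1}^4\delta^{-1/2}\cos(\pi y_m/2\delta)$ on $[-\delta,\delta]^4$, and let $\phi=0$ elsewhere. Then $\|\phi\|_{L^2}=1$ and $\|\nabla\phi\|_{L^2}=\pi/\delta$. Define an isometry into vector-valued $L^2$ by $(\Phi_Xu)(y)=\phi(y-X)u$. The Fourier transform of $\Phi_Xu$ is that of $\phi$ multiplied by $e^{-\ii\xi\cdot X}u$. Since
\[
\|e^{-\ii\xi\cdot X}-e^{-\ii\xi\cdot\hat X}\|\le\|\xi\cdot(X-\hat X)\|\le2\epsilon\|\xi\|_2,
\]
Plancherel's theorem gives $\|\Phi_X-\Phi_{\hat X}\|\le2\pi\epsilon/\delta$.

Let $\mathcal M$ be multiplication by $f$, extended by zero, so that $\|\mathcal M\|\le1$. Its compression by $I\otimes\Phi_X$ is $(\phi^2*f)(X)$, which is within $L\delta$ of $f(X)$. The same holds for $\hat X$. The two compressions differ by at most $2\|\Phi_X-\Phi_{\hat X}\|$.
\end{proof}

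\begin{proof}[Proof of Proposition \ref{prop:no}]
The proof has four steps. We define a logarithm of a determinant, read off integers $x_i$ from it, verify the equations, and bound the integers.

We write $(X,V)$ for the position matrices and the permutation of the whole direct sum. In a copy of $\bar\bA$, the positions are unchanged and $V$ is inverted. Let $\bB$ be a commuting Hermitian family within $\epsilon_0$ of the direct sum. Put $\hat X=(B_1,\ldots,B_4)$, and let $\hat V$ be the unitary polar factor of the normal matrix $B_5+\ii B_6$. Then $\hat V$ commutes with $\hat X$, and $\|V-\hat V\|\le4\epsilon_0$. A unit joint eigenvector $u$ of $\hat X$ with eigenvalue $y$ satisfies $\sum_m\|(X_m-y_m)u\|^2\le4\epsilon_0^2$. Hence $y$ is within $2\epsilon_0$ of a position.

Let $\mathcal N$ be the closed $0.1$-neighborhood of the set of positions. By construction, every position $(z,w)$ has the following properties.
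\begin{enumerate}
\item[(G1)] If $z$ is interior to $Q_j$ with $j\ge1$, then $w=w_i$ for some $i$ with $H_{ji}=1$.
\item[(G2)] If $0<\|w-w_i\|_\infty<1$, then $z\in\partial\Omega_i$.
\end{enumerate}

\emph{Step 1: the logarithm.} A \emph{test function} is an $L_0$-Lipschitz map $P$ from $\mathcal N$ to the rank one orthogonal projections on $\mathbb C^2$. Here $L_0\ge8$ is an absolute constant large enough for the functions in Steps 2 and 3. Take $\delta=1/(200L_0)$ and $\epsilon_0=\delta/2000$. Lemma \ref{lem:calc} gives $\|P(X)-P(\hat X)\|\le0.02$. Writing $V$ and $\hat V$ also for $I_2\otimes V$ and $I_2\otimes\hat V$, set
\[
G(P)=I+(V-I)P(X),\qquad\hat G(P)=I+(\hat V-I)P(\hat X).
\]
Then $\|G(P)-\hat G(P)\|\le0.1$. In a joint eigenbasis of $\hat X$ and $\hat V$, one sees that $\hat G(P)$ is unitary and has the same determinant as the original matrix $\hat V$.

For a unitary $\hat G$ and a matrix $G$ with $\|G-\hat G\|<1$, let $\lambda(G,\hat G)=\tr\log(G\hat G^{-1})$, with the logarithm given by its power series. Let $E=\operatorname{diag}(0,1)$ be a constant test function, and define
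\[
\Lambda(P)=\lambda\bigl(G(P),\hat G(P)\bigr)-\lambda\bigl(G(E),\hat G(E)\bigr).
\]
This is continuous in $P$. It vanishes for all constant $P$, since these are unitarily equivalent to $E$. Moreover, $e^{\Lambda(P)}=\det G(P)/\det G(E)$.

This ratio factors over the blocks. A reservoir block contributes one, because $X$ is constant on it. Let $y_k$ be the positions of the basis vectors of the loop block, in cyclic order, and write $P(y_k)=\psi_k\psi_k^*$. The matrix $G(P)$ is block triangular with respect to the kernel and range of $P(X)$. Its diagonal blocks are the identity and the compression of $V$ to the range. On the loop, this compression is a cyclic shift with weights $\psi_{k+1}^*\psi_k$. Reversing the loop conjugates the weights. Therefore
\begin{equation}\tag{A.6}\label{eq:hol}
e^{\Lambda(P)}=\prod_k(\psi_{k+1}^*\psi_k)^a\,\bigl(\overline{\psi_{k+1}^*\psi_k}\bigr)^{a'}.
\end{equation}
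In particular, $\Lambda(P)\in2\pi\ii\mathbb Z$ whenever $P$ is constant on the loop.

\emph{Step 2: the integers.} Identify the $z$-plane with $\mathbb C$, and put $r(z)=\min(1,4|z|)$. For $0\le\theta\le\pi/2$, let $\Pi_\theta(z)$ be the projection onto the unit vector
\[
\bigl(\cos(\theta r(z)),\ \sin(\theta r(z))\,z/|z|\bigr)^T,
\]
which is $(1,0)^T$ at $z=0$. These maps have an absolute Lipschitz constant. The map $\Pi_0$ is constant, and $\Pi_{\pi/2}(z)=E$ for $|z|\ge1/4$.

Let $\chi_i(w)$ be one for $\|w-w_i\|_\infty\le0.1$, zero for $\|w-w_i\|_\infty\ge0.9$, and linear in this norm in between. Call $h\in\Omega_i$ \emph{central} if its Euclidean distance to $\partial\Omega_i$ is at least $1/2$. For central $h$, put
\begin{equation}\tag{A.7}\label{eq:bump}
P_{i,h}(z,w)=E+\chi_i(w)\bigl(\Pi_{\pi/2}(z-h)-E\bigr).
\end{equation}
If $(z,w)\in\mathcal N$ and $0<\chi_i(w)<1$, then (G2) gives $|z-h|\ge1/2-0.1\sqrt2>1/4$, so $P_{i,h}(z,w)=E$. Thus $P_{i,h}$ is projection-valued on $\mathcal N$ and is a test function. It equals $E$ on the loop, where $w=0$.

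It follows that $\Lambda(P_{i,h})$ is a continuous function of $h$ with values in $2\pi\ii\mathbb Z$. Let $h_0=(1/2,-1/2)$, and define $x_i\in\mathbb Z$ by
\[
\Lambda(P_{i,h_0})=-2\pi\ii x_i.
\]
For $j\ge1$, let $h_j$ be the center of $Q_j$. If $H_{ji}=1$, a path of central points joins $h_0$ to $h_j$, first along the middle of $Q_0$ and then upward. Hence also $\Lambda(P_{i,h_j})=-2\pi\ii x_i$.

\emph{Step 3: the equations.} Fix $j\ge1$, and consider the test functions $P^\theta(z,w)=\Pi_\theta(z-h_j)$. The loop stays at distance at least $1/2$ from $h_j$. Let $\omega_k$ be the increment of $\arg(z-h_j)$ from $y_k$ to $y_{k+1}$. Then $|\omega_k|\le2/R<\pi/2$ and $\sum_k\omega_k=2\pi t_j$. The weights in (\ref{eq:hol}) are
\[
\psi_{k+1}^*\psi_k=\cos^2\theta+e^{-\ii\omega_k}\sin^2\theta.
\]
They stay in the right half-plane, so their principal logarithms are continuous in $\theta$ and vanish at $\theta=0$. Since $\Lambda(P^0)=0$, uniqueness of continuous logarithms gives
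\begin{equation}\tag{A.8}\label{eq:wind}
\Lambda(P^{\pi/2})=-2\pi\ii(a-a')t_j.
\end{equation}

By (G1), a point of $\mathcal N$ with $|z-h_j|<1/4$ has $\chi_i(w)=1$ for one $i$ with $H_{ji}=1$, and has $\chi_{i'}(w)=0$ for all other $i'$. Therefore, on $\mathcal N$,
\begin{equation}\tag{A.9}\label{eq:sum}
P^{\pi/2}-E=\sum_{i:\,H_{ji}=1}(P_{i,h_j}-E),
\end{equation}
and at each point at most one term is nonzero. Adding $E$ to any partial sum gives a test function, since the result has the form (\ref{eq:bump}) with $\chi_i$ replaced by a maximum of such cutoffs.

We check that $\Lambda$ is additive over (\ref{eq:sum}). Suppose $P$, $P'$ and $P+P'-E$ are test functions. Suppose also that $P$ and $P'$ equal $E$ on the loop, and that at each point one of them equals $E$. Checking block by block, we find
\[
G(P+P'-E)=G(P)\,G(E)^{-1}\,G(P'),
\]
and all three factors are unitary. The same identity holds for $\hat G$, by checking on joint eigenspaces of $\hat X$. For unitaries with $\|G_k-\hat G_k\|\le0.1$, we have
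\[
\lambda(G_1G_2G_3,\hat G_1\hat G_2\hat G_3)=\sum_{k=1}^3\lambda(G_k,\hat G_k).
\]
Indeed, move each $G_k$ linearly to $\hat G_k$. Both sides remain defined because $1.1^3-1<1$. They are continuous logarithms of the same determinant, and both end at zero. Also $\lambda(G^{-1},\hat G^{-1})=-\lambda(G,\hat G)$ for such unitaries. Thus $\Lambda(P+P'-E)=\Lambda(P)+\Lambda(P')$.

Applying this to one term of (\ref{eq:sum}) at a time and comparing with (\ref{eq:wind}), we obtain $\sum_iH_{ji}x_i=(a-a')t_j$.

\emph{Step 4: the bounds.} On $\mathcal N$, the function $P=P_{i,h_0}$ equals $E$ outside
\[
\mathcal K=\{(z,w):|z-h_0|\le1/4,\ \|w-w_i\|_\infty\le0.1\}.
\]
Exactly $n_i=4(a+a')R^3b_i$ basis vectors have positions in $(0,1)\times(-1,0)\times\{w_i\}$. By (G2), all other positions have Euclidean distance at least $1/4$ from $\mathcal K$. Let $f=\max(0,1-4d_{\mathcal K})$, where $d_{\mathcal K}$ is that distance. Then $f$ is $8$-Lipschitz, $f(X)$ has rank at most $n_i$, and Lemma \ref{lem:calc} gives $\|f(X)-f(\hat X)\|<1$. Consequently, $\hat X$ too has at most $n_i$ joint eigenvalues in $\mathcal K$, counted with multiplicity.

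Both $G(P)-G(E)$ and $\hat G(P)-\hat G(E)$ thus have rank at most $2n_i$. The matrices
\[
Z_0=G(E)\hat G(E)^{-1},\qquad Z_1=G(P)\hat G(P)^{-1}
\]
are within $0.1$ of $I$, and their difference has rank at most $4n_i$. With $Z_u=(1-u)Z_0+uZ_1$, we obtain
\[
2\pi|x_i|=\left|\int_0^1\tr\bigl(Z_u^{-1}(Z_1-Z_0)\bigr)\,du\right|\le\frac{0.2\cdot4n_i}{0.9}\le n_i.
\]
This gives $|x_i|\le(a+a')R^3b_i$.
\end{proof}

\section*{Proof of Lemma \ref{lem:W}}
\begin{proof}
For part (i), let $g(k)=R^{-1/2}\cos(\pi k/2R)$ for $|k|\le R$, and let $g=0$ elsewhere on $\mathbb Z_\ell$. Define the unit vectors
\[
g_{ab}(k)=\ii^{a+b}\,g(k-aR)\,e^{\ii\pi bk/R},\qquad0\le a,b<2R.
\]
We check that two distinct vectors $g_{ab},g_{a'b'}$ have a purely imaginary inner product. Put $d=b-b'$.

If $a=a'$, the inner product is $\pm\ii^d\sum_kg(k)^2e^{\ii\pi dk/R}$. The sum is real. It vanishes for even $d\ne0$, because $g(k)^2=(1+\cos(\pi k/R))/2R$ on its support. For odd $d$, the factor $\ii^d$ is imaginary.

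If $a'\equiv a+1\pmod{2R}$, the product of the two windows is symmetric about $(a+1/2)R$. Its Fourier sum is therefore $\ii^d$ times a real number. The prefactors contribute $\ii^d$ times an odd power of $\ii$, so the result is again imaginary. The case $a\equiv a'+1$ is symmetric, and in all other cases the supports are disjoint. Hence the $4R^2=2\ell$ vectors form a real orthonormal basis.

Suppose the functions $r_a$ are supported on $|k-aR|\le R$ and satisfy $|r_a|\le CR^{-3/2}$. Each $k$ lies in at most three of these supports. Parseval's identity in $b$ then gives
\begin{equation}\tag{A.10}\label{eq:bessel}
\sum_k\Bigl|\sum_{a,b}c_{ab}\,r_a(k)e^{\ii\pi bk/R}\Bigr|^2\le\frac C{R^2}\sum_{a,b}|c_{ab}|^2.
\end{equation}
Let $F$ be any of $F_+,F_-,W_3$, with diagonal entries $F(k)$. Up to factors of modulus one, each of the three families
\[
(F-F(aR))g_{ab},\qquad(S-e^{-\ii\pi b/R})g_{ab},\qquad(S^*-e^{\ii\pi b/R})g_{ab}
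\]
has the form $r_a(k)e^{\ii\pi bk/R}$. By (\ref{eq:bessel}), the real forms of $F_+$, $F_-$, $W_3$, $\re S$ and $\im S$ are within $C/R$ of diagonal matrices in our basis. This property passes to sums and products of a bounded number of contractions. Since $\|SF_+-F_+S\|\le2\pi/\ell$, the matrices $W_1$ and $W_2$ are within $C/\ell$ of $F_+\re S+F_-$ and $F_+\im S$. This proves (i).

For part (ii), denote the basis vectors of $\mathbb C^2\otimes\mathbb C^\ell$ by $(+,k)$ and $(-,k)$. The matrix $\mathcal D(\bW)$ splits into $2\times2$ blocks on the pairs
\[
\{(+,k),(-,k+1)\}\quad(0\le k<\ell/2),\qquad\{(+,k),(-,k)\}\quad(\ell/2<k<\ell),
\]
and two eigenvalues $-1$, on $(+,\ell/2)$ and $(-,0)$. Each of the $\ell-1$ blocks is within $2\pi/\ell<1/2$ of
\[
\begin{pmatrix}\cos\theta_k&|\sin\theta_k|\\ |\sin\theta_k|&-\cos\theta_k\end{pmatrix},
\]
whose eigenvalues are $\pm1$. This proves the claim for $\bW$. For $J=\left(\begin{smallmatrix}0&-I\\ I&0\end{smallmatrix}\right)$ we have $\overline{\mathcal D(\bar\bW)}=-J\mathcal D(\bW)J^*$. The spectrum of $\mathcal D(\bar\bW)$ is therefore the negative of that of $\mathcal D(\bW)$.
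\end{proof}

\section*{Proof of Theorem \ref{thm:reduction}}
\begin{proof}
The first bound in (i) is Proposition \ref{prop:yes}. Let $\{u_j\}$ be a common orthonormal eigenbasis of the commuting family obtained there, and let $\{g_{ab}\}$ be the basis of Lemma \ref{lem:W}(i). The vectors $u_j\otimes g_{ab}$ form a real orthonormal basis. In it, the real forms of all nine matrices (\ref{eq:nine}) are within $C/R$ of diagonal matrices. This proves (i).

Part (ii) is Proposition \ref{prop:no} with $a=1$ and $a'=0$.

For (iii), apply a unitary change of basis to $\Are$. Its matrices become
\[
Y_m=(A_m\otimes I)\oplus(\bar A_m\otimes I)\quad(m\le6),\qquad
Y_{6+m}=(I\otimes W_m)\oplus(I\otimes\bar W_m)\quad(m\le3).
\]
Suppose a commuting Hermitian family $\bB$ is within $\epsilon=\epsilon_0/20$ of them. Let $P_+$ and $\hat P_+$ be the positive spectral projections of $\mathcal D(Y_7,Y_8,Y_9)$ and $\mathcal D(B_7,B_8,B_9)$. These two matrices differ by at most $3\epsilon$, and the first has no eigenvalues in $(-1/2,1/2)$. The Davis--Kahan $\sin\Theta$ theorem \citep{dk} gives $\|P_+-\hat P_+\|\le6\epsilon<1$. The direct rotation between the two ranges is then a unitary $U$ with
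\[
U\hat P_+U^*=P_+,\qquad\|U-I\|\le\sqrt2\,\|P_+-\hat P_+\|\le9\epsilon.
\]

For $m\le6$, the matrices $U(I_2\otimes B_m)U^*$ commute with each other and with $P_+$. They are within $19\epsilon$ of the matrices $I_2\otimes Y_m$, which also commute with $P_+$. By Lemma \ref{lem:W}(ii), the restriction of the latter six matrices to the range of $P_+$ is unitarily equivalent to $\bA^{\oplus(\ell-1)}\oplus\bar\bA^{\oplus(\ell+1)}$. This direct sum is therefore within $\epsilon_0$ of a commuting family. Proposition \ref{prop:no} gives an integer vector with $Hx=-2t$ and $|x_i|\le2\ell R^3b_i=4R^5b_i$. The vector $-x$ contradicts $4R^5$-infeasibility.
\end{proof}

\section*{Proof of Theorem \ref{thm:jd}}
\begin{proof}
The family $\bA$ has rational real and imaginary parts. We round $\Are$ to rational symmetric matrices with error at most $1/R$ in norm. Suppose $R$ exceeds a large absolute constant. By Theorem \ref{thm:reduction}, the relevant distance is then at most $C/R$ for feasible systems and greater than $\epsilon_0/40$ for $4R^5$-infeasible systems, for both families. The construction takes time polynomial in $N$ and $R$.

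For (i), take a 3-CNF formula and let $R$ be its length plus a large constant. Apply Lemma \ref{lem:sat} with $\gamma=4R^5$, and then Lemma \ref{lem:standard}. The resulting dimension satisfies $R\le n\le R^{C}$. The ratio between the two bounds above is at least $\sqrt R$, and hence at least $n^c$ for an absolute $c>0$. All the matrices have norm at most $n$. Dividing them by $n$ and setting $\epsilon=C/(Rn)\ge n^{-2}$ gives the stated normalization.

For (ii), apply Lemmas \ref{lem:svp} and \ref{lem:standard}. This gives $k$ standard systems whose lengths are at most some $N$, polynomial in the input length and independent of $R$. In the real case $n\le CN^3R^5$, and in the Hermitian case $n\le CN^3R^3$. In either case the assumed approximation factor is at most $CNR^{1-\eta}$. Choose $R=\lceil(C'N)^{1/\eta}\rceil$ with $C'$ a large constant. The algorithm then distinguishes feasible systems from $4R^5$-infeasible ones. Running it on all $k$ systems distinguishes shortest vector length at most $\rho$ from length greater than $8\sqrt k\,R^5\rho$. Trying successive powers of two for $\rho$ completes the proof.
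\end{proof}

\section*{Proof of Theorem \ref{thm:tensor}}
\begin{proof}
Take a real family $\bA$ from Theorem \ref{thm:jd}(i), and let $\bT=(I,A_1,\ldots,A_9)$. If $\dist_{\mathbb R}(\bA)\le\epsilon$, then case (i) holds with a common eigenbasis of the nearest commuting family.

Let $\hat\bT$ have rank at most $n$, and put $\delta=\|\bT-\hat\bT\|$ and $k=\lceil\log_2n\rceil$. We claim that
\begin{equation}\tag{A.11}\label{eq:rank}
\dist(\bA)\le8(k+1)\delta.
\end{equation}
Since $\dist(\bA)\le1$, we may assume $\delta\le1/2$. Then $\hat T_0$ is invertible. Writing $\hat T_m=FD_mF'$, we see that the matrices $B_m=\hat T_m\hat T_0^{-1}=FD_mD_0^{-1}F^{-1}$ commute. They satisfy
\[
\|B_m-A_m\|\le\|\hat T_m-A_m\hat T_0\|\,\|\hat T_0^{-1}\|\le4\delta.
\]
In particular $\|B_m-B_m^*\|\le8\delta$.

Choose an orthonormal basis in which all $B_m$ are upper triangular. The strictly upper part of $B_m$ equals that of $B_m-B_m^*$. Repeated bisection of the index set writes it as a sum of $k$ matrices, each made of blocks of $B_m-B_m^*$ in disjoint rows and columns. Its norm is therefore at most $8k\delta$. This is the classical logarithmic bound for triangular truncation. The diagonal entries of $B_m$ have imaginary parts at most $4\delta$ in absolute value. Their real parts thus define a commuting Hermitian family within $(8k+8)\delta$ of $\bA$, which proves (\ref{eq:rank}).

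If $\dist(\bA)>n^c\epsilon$, then (\ref{eq:rank}) gives $\delta>n^{c/2}\epsilon$ for large $n$. This is case (ii), with the constant $c/2$.
\end{proof}

\section*{Proof of Theorem \ref{thm:bss}}
\begin{proof}
Take $\bT$, $\epsilon$ and $c$ from Theorem \ref{thm:tensor}. Set $\Sigma_0=I$ and $\Sigma_m=I+T_m/2$ for $1\le m\le9$. These matrices lie between $I/2$ and $3I/2$, and the corresponding Gaussians can be sampled to the required precision in polynomial time. We may assume $\epsilon\le1$.

In case (i), we have $\mathrm{opt}\le\epsilon/2$. For any parameters of the model, put $\hat\Sigma_m=FD_mF^T$. The slices $\hat T_0=\hat\Sigma_0$ and $\hat T_m=2(\hat\Sigma_m-\hat\Sigma_0)$ form a tensor of rank at most $n$, whose distance from $\bT$ is at most four times the error of the model. In case (ii), every model therefore has error greater than $n^c\epsilon/4$.

Run a learner with guarantee $n^{c/2}\mathrm{opt}+\zeta$, taking $\zeta=\epsilon\ge n^{-2}$, and compute the error of its output from the known matrices $\Sigma_m$. For large $n$, this distinguishes the two cases in randomized polynomial time. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.
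\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{aghkt} A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky (2014). Tensor decompositions for learning latent variable models. \emph{J. Mach. Learn. Res.} 15.
\bibitem{bk} M. Bansil and I. Kachkovskiy (2026). On almost commuting matrices with respect to the normalized Hilbert--Schmidt norm. arXiv:2608.31000.
\bibitem{sobi} A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso and E. Moulines (1997). A blind source separation technique using second-order statistics. \emph{IEEE Trans. Signal Process.} 45.
\bibitem{berg} I. D. Berg (1975). On approximation of normal operators by weighted shifts. \emph{Michigan Math. J.} 21.
\bibitem{bcmv} A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan (2014). Smoothed analysis of tensor decompositions. \emph{STOC}.
\bibitem{jade} J.-F. Cardoso and A. Souloumiac (1993). Blind beamforming for non-Gaussian signals. \emph{IEE Proc. F} 140.
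\bibitem{cf} C. Chen and D. Freedman (2011). Hardness results for homology localization. \emph{Discrete Comput. Geom.} 45.
\bibitem{djj} I. Daubechies, S. Jaffard and J.-L. Journ\'e (1991). A simple Wilson orthonormal basis with exponential decay. \emph{SIAM J. Math. Anal.} 22.
\bibitem{dk} C. Davis and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7.
\bibitem{dh} N. Dunfield and A. Hirani (2011). The least spanning area of a knot and the optimal bounding chain problem. \emph{SoCG}.
\bibitem{el} R. Exel and T. Loring (1989). Almost commuting unitary matrices. \emph{Proc. Amer. Math. Soc.} 106.
\bibitem{flury} B. Flury (1984). Common principal components in $k$ groups. \emph{J. Amer. Statist. Assoc.} 79.
\bibitem{gmss} O. Goldreich, D. Micciancio, S. Safra and J.-P. Seifert (1999). Approximating shortest lattice vectors is not harder than approximating closest lattice vectors. \emph{Inform. Process. Lett.} 71.
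\bibitem{gvx} N. Goyal, S. Vempala and Y. Xiao (2014). Fourier PCA and robust tensor decomposition. \emph{STOC}.
\bibitem{hl} M. Hastings and T. Loring (2010). Almost commuting matrices, localized Wannier functions, and the quantum Hall effect. \emph{J. Math. Phys.} 51.
\bibitem{hk} H. He and D. Kressner (2024). Randomized joint diagonalization of symmetric matrices. \emph{SIAM J. Matrix Anal. Appl.} 45. arXiv:2212.07248, Theorem 8.
\bibitem{hillar} C. Hillar and L.-H. Lim (2013). Most tensor problems are NP-hard. \emph{J. ACM} 60.
\bibitem{ks} I. Kachkovskiy and Y. Safarov (2016). Distance to normal elements in $C^*$-algebras of real rank zero. \emph{J. Amer. Math. Soc.} 29.
\bibitem{kcl} V. Kuleshov, A. Chaganty and P. Liang (2015). Tensor factorization via matrix factorization. \emph{AISTATS}.
\bibitem{lra} S. Leurgans, R. Ross and R. Abel (1993). A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.} 14.
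\bibitem{lin} H. Lin (1997). Almost commuting selfadjoint matrices and applications. \emph{Fields Inst. Commun.} 13.
\bibitem{loring} T. Loring (1988). $K$-theory and asymptotically commuting matrices. \emph{Canad. J. Math.} 40.
\bibitem{cvp} OpenAI (2026). Polynomial-factor hardness of the closest vector problem, in \emph{Ten advances in mathematics and theoretical computer science}. Cited from memory for its method; no result from it is assumed.
\bibitem{pham} D.-T. Pham and J.-F. Cardoso (2001). Blind separation of instantaneous mixtures of nonstationary sources. \emph{IEEE Trans. Signal Process.} 49.
\bibitem{regev} O. Regev (2009). On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56.
\bibitem{saltzberg} B. Saltzberg (1967). Performance of an efficient parallel data transmission system. \emph{IEEE Trans. Commun. Technol.} 15.
\bibitem{voiculescu} D. Voiculescu (1983). Asymptotically commuting finite rank unitary operators without commuting approximants. \emph{Acta Sci. Math. (Szeged)} 45.
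\end{thebibliography}

\end{document}
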